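\documentclass[12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage{booktabs}
\usepackage{float}
\usepackage[margin=2.9cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\hel}{\mathsf h}
\newcommand{\expo}{\mathsf e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Vlow}{\widehat V^{\downarrow}}
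\newcommand{\Vup}{\widehat V^{\uparrow}}

\title[The regret spectrum of CVaR learning]{The Regret Spectrum of Tabular
CVaR Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen~\cite{chen} proved that Bernstein CVaR-UCBVI attains the minimax leading
regret $\widetilde O(\sqrt{SAK/\tau})$ whether or not returns have densities.
A minimax bound lets the MDP change with $K$. We ask how many \emph{fixed}
MDPs have regret exponent at least $\alpha$, and which kind of regularity
changes the answer. In a $D$-dimensional family of transition kernels, one
algorithm confines these MDPs to a set of Hausdorff dimension at most
$D-2\alpha$ for arbitrary reward laws, and at most $D-1$ for piecewise smooth
reward laws. This holds for all $0<\alpha\le1/2$ at once, and the algorithm
keeps the minimax rate. No algorithm can improve either dimension, even when
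every return law has a density between $1/2$ and $3/2$. Bernstein CVaR-UCBVI
attains neither: in a piecewise smooth family, its regret is
$\Omega(\sqrt K/\log^4K)$ at every kernel of an open set.
\end{abstract}

\maketitle

\section{Introduction}

The conditional value-at-risk (CVaR) at level $\tau$ is the mean of the worst
$\tau$-fraction of returns. For episodic tabular Markov decision processes
(MDPs), Wang, Kallus and Sun~\cite{wang23} proved a regret lower bound of order
$\sqrt{SAK/\tau}$. They matched it with Bernstein CVaR-UCBVI under a lower
bound on return densities, and Chen~\cite{chen} removed that assumption. The
minimax rate therefore needs no regularity of the return law.

The hard instance in a minimax bound is chosen after the number $K$ of
episodes. This note studies what happens when the MDP is chosen first. Fix the
reward laws, let the transition kernel $P$ range over a family $\Theta$ of
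dimension $D$, and let $\cR_K(P)$ be an algorithm's expected regret. Define its
\emph{regret exponent} by
\[
  \expo(P):=\limsup_{K\to\infty}\frac{\log(1+\cR_K(P))}{\log K}.
\]
Its \emph{regret spectrum} is the function
$\alpha\mapsto\dim\{P\in\Theta:\expo(P)\ge\alpha\}$, where $\dim$ is Hausdorff
dimension. For the mean return there is nothing to measure, because
logarithmic regret is attainable in every tabular MDP. A CVaR policy, however,
acts on a real-valued residual budget. One MDP can then contain infinitely many
decisions with gaps tending to zero.

\paragraph{Contribution.}
We determine the best spectrum that can be guaranteed, both for arbitrary and
for piecewise smooth reward laws (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). Two-sided bounds on the \emph{return} densities do not
change it, whereas smoothness of the \emph{reward} laws makes it flat. The
upper bounds come from an algorithm that plays the most uncertain of the
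policies that may still be optimal. Its worst-case guarantee is that
of~\cite{chen} up to a constant factor. Theorem~\ref{thm:ucbvi} shows that
Bernstein CVaR-UCBVI can have the worst possible spectrum.

\begin{table}[H]
\caption{Dimension of $\{P:\expo(P)\ge\alpha\}$ in the worst family of
dimension $D\ge2$, for $0<\alpha\le1/2$ and $0<\tau<1$.}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Algorithm & Reward laws & Dimension & Result\\
\midrule
Bernstein CVaR-UCBVI & piecewise smooth & $D$ & Theorem~\ref{thm:ucbvi}\\
best possible & arbitrary & $D-2\alpha$
  & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
best possible & piecewise smooth & $D-1$
  & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The static-CVaR regret bounds of \cite{bastani,wang23,wang25,chen} have order
$\sqrt K$ in general, and \cite{horizon} shows that the minimax rate needs a
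logarithmic correction. Faster rates on fixed instances are usually derived
from a positive gap~\cite{simchowitz} or a margin
condition~\cite{goldenshluger}. We assume neither. Lai~\cite{lai} and
Atsidakou et al.~\cite{atsidakou} average bandit gaps over a prior and obtain
polylogarithmic Bayes regret. Such averages do not see the null sets measured
here.

Several ingredients are borrowed. Sampling uncertain surviving candidates is
the principle of elimination algorithms~\cite{evendar}, and policy
certificates come from~\cite{dann}. Lemma~\ref{lem:weak} is a weighted form of
the classical maximal-function argument for the regularity of convex
functions. The closest analogue of our formula is due to Buczolich and
Seuret~\cite{buczolich}: a typical convex function of $D$ variables has
H\"older exponent $h\in[1,2]$ on a set of dimension $D-2+h$. Our case
corresponds to $h=2-2\alpha$, with the added difficulty that each coordinate is
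observed at a rate chosen by the learner. The smooth case follows Yomdin's idea
of approximating by semialgebraic objects~\cite{yomdin}, and the lower bound
uses a Cantor construction of Jarn\'ik--Besicovitch type.

\section{Problem setting and algorithm}

\subsection{Model and objective}

There are $S$ states, at most $A$ actions per state, a horizon $H$, an initial
state $s_1$, and $K\ge2$ episodes. The available actions may depend on the
state, and $z=(s,a)$ denotes an available pair. Given $z_h$, the reward
$r_h\in[0,1]$ and the next state $s_{h+1}\sim P_{z_h}$ are drawn independently.
The reward laws are known and $P$ is not. Write $R=\sum_{h\le H}r_h$.

A \emph{family} consists of the reward laws and a nonempty set $\cS_z$ of
successors for each $z$. Let $\Theta$ be the set of kernels with exactly these
supports. We assume that $R\le1$ almost surely for every policy and every
$P\in\Theta$, and that $D:=\sum_z(|\cS_z|-1)\ge1$. Our algorithm is not told
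the supports. A reward law is \emph{piecewise smooth} if it is the sum of
finitely many atoms and finitely many densities, each $C^\infty$ on a closed
interval and zero outside it.

A \emph{plan} $\pi$ is a history-dependent policy together with a budget
$b\in[0,1]$. For any kernel $Q$, in $\Theta$ or not, set
\[
  \phi_\pi(Q):=\tau b-\E^\pi_Q[(b-R)^+],\qquad
  \Phi:=\max_\pi\phi_\pi,\qquad \Delta_\pi:=\Phi-\phi_\pi .
\]
The maximum is attained. Indeed, for each $b$, backward induction on the
residual budget gives an optimal policy, and its value is continuous in $b$.
By~\cite{rockafellar},
\[
  \tau\cvar_\tau(R)=\max_{b\in[0,1]}\{\tau b-\E[(b-R)^+]\}.
\]
Hence the optimal CVaR at $P\in\Theta$ is $\Phi(P)/\tau$, and the policy of
$\pi$ falls short of it by at most $\Delta_\pi(P)/\tau$. The regret
$\cR_K(P)$ is the expected sum, over $K$ episodes, of the optimal CVaR minus
the CVaR of the policy played. Algorithms may depend on $K$.

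Fix $s_z\in\cS_z$ for each $z$. The coordinates $Q_i:=Q_z(s')$, indexed by
$i=(z,s')$ with $s'\in\cS_z\setminus\{s_z\}$, identify $\Theta$ with an open
convex subset of $(0,1)^D$. The $i$th coordinate vector $v_i$ moves mass from
$s_z$ to $s'$ in row $z$. Let $w_{\pi,i}(Q)$ be the probability that $\pi$
visits $z$ at least once. It does not depend on row $z$, so it is constant
along $v_i$.

Throughout, $c$ and $C$ are positive constants. They may depend on the family,
on $\tau$, and on objects declared fixed, but never on $K$.

\subsection{Most-uncertain plausible planning}
\label{sec:algorithm}

Let $N_k(z)$ be the larger of $1$ and the number of visits to $z$ before
episode $k$. Let $\widehat P_{k,z}$ be the empirical row, taken uniform if $z$
is unvisited. With $\hel(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$ and
$L:=3\log(2SAHK)$, define
\begin{align*}
  \cC_k&:=\bigl\{Q:\hel(Q_z,\widehat P_{k,z})\le2\sqrt{SL/N_k(z)}
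  \text{ for all }z\bigr\},\\
  \beta_k(z)&:=\min\{2,16SL/N_k(z)\}.
\end{align*}
Thus $\hel^2(Q_z,Q'_z)\le\beta_k(z)$ for $Q,Q'\in\cC_k$. Let $\Pi_k$ be the set
of plans that are optimal for some kernel in $\cC_k$, and set
\[
  I_k(\pi,Q):=\E^\pi_Q\sum_{h=1}^H\beta_k(z_h),\qquad
  I_k:=\sup_{\pi\in\Pi_k,\,Q\in\cC_k}I_k(\pi,Q).
\]
Since $N_k\le HK$, we have $I_k\ge1/K$. The \emph{basic rule} chooses
$\pi_k\in\Pi_k$ and $Q^k\in\cC_k$ with $I_k(\pi_k,Q^k)\ge I_k/2$, and plays
$\pi_k$. Its certificate is
\[
  \Gamma_k:=\sup_{Q\in\cC_k}\Delta_{\pi_k}(Q).
\]
These choices depend only on the transition counts, which take finitely many
values. They are therefore measurable.

The full algorithm adds a safeguard. By \cite[Theorem~4.2]{chen} with
$\delta=1/K$, exact-budget Bernstein CVaR-UCBVI has expected regret at most
\[
  B_K:=25L'\sqrt{\frac{SAK}\tau}
  +\frac{300SAHK^{1/4}L'^2+400S^2AHL'^3}{\tau}+1,
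\]
where $L':=1\vee\log(HSAK^2)$. To apply that theorem, we treat each unavailable
action as a copy of an available one, and we adopt its exact-optimization
oracle. The algorithm follows the basic rule until the first $k$ with
$\sum_{j\le k}\Gamma_j>\tau B_K$. From that episode on, it runs a fresh copy of
CVaR-UCBVI.

\subsection{Auxiliary regret decomposition}

Let $\cN_K(P)$ be the set of $Q\in\Theta$ with $\hel^2(Q_z,P_z)\le1/(HK)$ for
all $z$.

\begin{proposition}[Auxiliary bounds]
\label{prop:aux}
For every plan $\pi$ and coordinate $i$, on $\Theta$,
\begin{equation}
  |\partial_i\phi_\pi|\le Hw_{\pi,i},\qquad
  |\partial_i^2\phi_\pi|\le2H^2w_{\pi,i}.
  \label{eq:deriv}
\end{equation}
For $Q\in\Theta\cap\cC_k$ and $Q'\in\cC_k$,
\begin{equation}
  \Bigl|\phi_\pi(Q')-\phi_\pi(Q)-\sum_i(Q'_i-Q_i)\,\partial_i\phi_\pi(Q)\Bigr|
  \le(H^2+3)I_k(\pi,Q).
  \label{eq:taylor}
\end{equation}
Run the basic rule for all $K$ episodes at $P\in\Theta$. There is an event
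$\cG$ on which $\cN_K(P)\subset\cC_k$ for every $k$, such that
\begin{equation}
  \E\Bigl[\ind_\cG\sum_kI_k\Bigr]\le CL^2,\qquad
  \cR_K(P)\le2+2\E\Bigl[\ind_\cG
  \min\Bigl\{B_K,\tau^{-1}\sum_k\Gamma_k\Bigr\}\Bigr].
  \label{eq:decomp}
\end{equation}
Here $\cR_K$ is the regret of the full algorithm, and $C$ does not depend on
$P$.
\end{proposition}

The proof, in Appendix~\ref{app:aux}, uses standard simulation and counting
arguments.

\section{A visitation-weighted curvature}

Regret is large when two nearly optimal plans respond differently to a change
of kernel. For $0<\eta\le1$, we measure this by
\begin{equation}
  \kappa_\eta:=\max_i\sup_{\pi,\sigma}
  \frac{(\partial_i\phi_\pi-\partial_i\phi_\sigma)^2}
  {(w_{\pi,i}+w_{\sigma,i}+\eta)(\Delta_\pi+\Delta_\sigma+\eta)}.
  \label{eq:kappa}
\end{equation}
This is a finite, lower semicontinuous function on $\Theta$. The weights
account for the larger estimation error in rarely visited rows.

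\begin{lemma}[Large curvature is rare]
\label{lem:weak}
For all $\lambda>0$ and $0<\eta\le1$,
\[
  \Leb\{Q\in\Theta:\kappa_\eta(Q)>\lambda\}\le C\lambda^{-1}\log(2/\eta).
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to treat one index $i$ on one line parallel
to $v_i$. The line meets $\Theta$ in an interval $J\subset(0,1)$, parametrized
by $x=Q_i$. The weights $w_\pi=w_{\pi,i}$ are constant on $J$. Divide all
values by $2H^2$, which changes \eqref{eq:kappa} by a constant factor. Then
$|\phi_\pi'|,|\phi_\pi''|\le w_\pi$ by \eqref{eq:deriv}.

Let $w\in[\eta,1]$ be a power of two such that some plan has $w_\pi\le w$. The
function
\[
  \Psi_w(x):=x^2/2+w^{-1}\sup\{\phi_\pi(x):w_\pi\le w\}
\]
is convex, with slopes in $[-1,2]$. Its second derivative is thus a measure
$\mu_w$ of mass at most $3$. Put
\[
  m(x):=\max\Bigl\{\frac2{\operatorname{dist}(x,\partial J)},\
  \max_w\sup_{t>0}\frac{\mu_w((x-t,x+t))}{t}\Bigr\}.
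\]
There are at most $\log_2(2/\eta)$ values of $w$. The Hardy--Littlewood maximal
inequality gives $\Leb\{m>\lambda\}\le C\lambda^{-1}\log(2/\eta)$.

Given $\pi$ and $\sigma$, let $w$ be the least power of two that is at least
$\max\{w_\pi,w_\sigma,\eta\}$. Order the plans so that
$g:=\phi_\pi'(x)-\phi_\sigma'(x)\ge0$. For
$0<t<\operatorname{dist}(x,\partial J)$, we have
$\Psi_w(x+t)+\Psi_w(x-t)-2\Psi_w(x)\le m(x)t^2$. Together with Taylor's
formula, this yields
\begin{align*}
  2\Phi(x)-\Delta_\pi(x)-\Delta_\sigma(x)+gt-wt^2
  &\le\phi_\pi(x+t)+\phi_\sigma(x-t)\\
  &\le2\Phi(x)+w(m(x)-1)t^2 .
\end{align*}
So $gt\le\Delta_\pi(x)+\Delta_\sigma(x)+wm(x)t^2$. The same inequality holds
for larger $t$, because $g\le2w$. Optimizing over $t>0$ gives
\[
  g^2\le4wm(x)\bigl(\Delta_\pi(x)+\Delta_\sigma(x)\bigr).
\]
Since $w\le2(w_\pi+w_\sigma+\eta)$, the ratio in \eqref{eq:kappa} is at most
$8m(x)$.
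\end{proof}

\begin{lemma}[Certificate self-bound]
\label{lem:cert}
If $\eta\le1/K$, then for every $Q\in\Theta\cap\cC_k$,
\[
  \Gamma_k\le C\bigl(1+\kappa_\eta(Q)\bigr)I_k .
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_\eta(Q)$ and $\bar\Delta=\sup_{\pi\in\Pi_k}\Delta_\pi(Q)$.
Take $\pi,\sigma\in\Pi_k$ and $Q'\in\cC_k$. For $i=(z,s')$,
\[
  (Q'_i-Q_i)^2\le4\beta_k(z),\qquad
  (w_{\pi,i}(Q)+w_{\sigma,i}(Q)+\eta)\beta_k(z)\le4I_k,
\]
where we used $\eta\le I_k$. By \eqref{eq:taylor} and \eqref{eq:kappa},
\begin{align*}
  |(\phi_\pi-\phi_\sigma)(Q')-(\phi_\pi-\phi_\sigma)(Q)|
  &\le CI_k+4D\sqrt{\kappa I_k(2\bar\Delta+I_k)}\\
  &\le\Xi:=\bar\Delta/2+C(1+\kappa)I_k .
\end{align*}
First let $\sigma$ be optimal for $Q$, and let $Q'$ be a kernel for which $\pi$
is optimal. Then $\Delta_\pi(Q)\le\Xi$. Taking the supremum over $\pi$ gives
$\bar\Delta\le\Xi$, and hence $\Xi\le C(1+\kappa)I_k$. Next let $Q'\in\cC_k$ be
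arbitrary, let $\sigma$ be optimal for $Q'$, and take $\pi=\pi_k$. Then
$\Delta_{\pi_k}(Q')\le\bar\Delta+\Xi\le2\Xi$.
\end{proof}

The kernel $Q$ need not be the true one. A single point of small curvature in
the confidence set controls the certificate. This is what turns the volume
bound of Lemma~\ref{lem:weak} into a dimension bound.

\begin{example}[One kink]
Suppose that two plans of weight $1$ have affine values that cross at $q_*$,
with slopes differing by $\omega$, and that one of them is always optimal. As
$\eta\to0$, their ratio in \eqref{eq:kappa} tends to $\omega/(2|q-q_*|)$. It
exceeds $\lambda$ on an interval of length $\omega/\lambda$. Our lower bound
uses kinks at spacing $2^{-n}$ with $\omega$ of order $2^{-n}/n^2$, for all $n$
at once.
\end{example}

\section{Regret analysis}

\begin{proposition}[Regret from nearby curvature]
\label{prop:local}
For $P\in\Theta$, $Q\in\cN_K(P)$ and $\eta\le1/K$,
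\[
  \cR_K(P)\le CL^2\bigl(1+\kappa_\eta(Q)\bigr).
\]
\end{proposition}

\begin{proof}
On $\cG$, the kernel $Q$ lies in every $\cC_k$. Insert Lemma~\ref{lem:cert}
into \eqref{eq:decomp}.
\end{proof}

Smoothness enters only through the next lemma, which is proved in
Appendix~\ref{app:smooth}.

\begin{lemma}[Few intervals of large curvature]
\label{lem:few}
Suppose that the reward laws are piecewise smooth. Fix a compact convex set
$\Theta_0\subset\Theta$ and $\theta>0$. There is $C$ such that, for
$C\le\lambda\le1/\eta$ and every line $\Lambda$, the set
$\Lambda\cap\Theta_0\cap\{\kappa_\eta>36\lambda\}$ is covered by at most
$C\eta^{-\theta}$ intervals contained in $\Lambda\cap\{\kappa_\eta>\lambda\}$.
\end{lemma}

\begin{theorem}[Upper bounds on the spectrum]
\label{thm:upper}
For every family and every $\tau\in(0,1]$, the algorithm of
Section~\ref{sec:algorithm} satisfies:
\begin{enumerate}
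\item $\cR_K(P)\le2B_K+2$ for every $P\in\Theta$;
\item $\dim\{P:\expo(P)\ge\alpha\}\le D-2\alpha$ for every $\alpha\in(0,1/2]$;
\item $\dim\{P:\expo(P)>0\}\le D-1$ if the reward laws are piecewise smooth.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from \eqref{eq:decomp}. For the other parts, fix
$a\in(0,1/2)$ and a compact convex $\Theta_0\subset\Theta$. Hausdorff dimension
is countably stable. It therefore suffices to bound the dimension of
$E:=\{P\in\Theta_0:\expo(P)>a\}$ by $D-2a$ in general, and by $D-1$ in the
smooth case. Put
\[
  \eta_j:=2^{-j},\qquad\lambda_j:=2^{aj},\qquad
  U_j:=\{\kappa_{\eta_j}>36\lambda_j\}.
\]
The positive transition probabilities are bounded below on $\Theta_0$. Hence,
for $P\in\Theta_0$ and $K\le2^j$, the set $\cN_K(P)$ contains the Euclidean ball
of radius $r_j:=c2^{-j/2}$ about $P$. Let $E_j$ be the set of $P\in\Theta_0$
for which this ball lies in $U_j$. If $P\in\Theta_0\setminus E_j$, then
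Proposition~\ref{prop:local} gives $\cR_K(P)\le Cj^22^{aj}$ for all $K\le2^j$.
Thus $E\subset\limsup_jE_j$.

By Lemma~\ref{lem:weak}, a maximal $2r_j$-separated subset of $E_j$ has at most
$Cj\lambda_j^{-1}r_j^{-D}$ points. The balls of radius $2r_j$ about these
points cover $E_j$. For $s>D-2a$,
\[
  \sum_jj\lambda_j^{-1}r_j^{s-D}<\infty .
\]
So $\limsup_jE_j$ has zero $s$-dimensional Hausdorff measure. This proves (2).

For (3), consider the Borel set $E':=\Theta_0\cap\limsup_jU_j$, which contains
$E$. Fix a direction. By Lemma~\ref{lem:weak} and Fubini's theorem, almost
every line $\Lambda$ in that direction satisfies
\[
  \sum_j\lambda_j^{1/2}\operatorname{length}
  \bigl(\Lambda\cap\{\kappa_{\eta_j}>\lambda_j\}\bigr)<\infty .
\]
For such a line and all large $j$, Lemma~\ref{lem:few} covers
$\Lambda\cap\Theta_0\cap U_j$ by $C2^{\theta j}$ intervals of length at most
$2^{-aj/2}$. Hence $\dim(\Lambda\cap E')\le2\theta/a$. As $\theta$ is
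arbitrary, $\dim(\Lambda\cap E')=0$. This settles $D=1$.

For $D\ge2$ we use the Marstrand--Mattila slicing theorem. If a Borel set has
dimension greater than $D-1$, then in almost every direction a set of lines of
positive measure meets it in positive dimension
(\cite[Theorem~10.10]{mattila} with \cite[Theorem~4.10]{falconer}). Therefore
$\dim E'\le D-1$.
\end{proof}

Call a kernel \emph{regular} if the return of every policy has a density on
$[0,1]$ with values in $[1/2,3/2]$. This implies the density assumption
of~\cite{wang23} that was removed in~\cite{chen}.

\begin{theorem}[Matching lower bounds]
\label{thm:lower}
Fix $\tau\in(0,1)$ and $D\ge2$. There are two families of dimension $D$, each
with an open set $\Theta'$ of regular kernels, such that every algorithm
satisfies the following.
\begin{enumerate}
\item In the first family,
$\dim\{P\in\Theta':\expo(P)\ge\alpha\}\ge D-2\alpha$ for every
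$\alpha\in(0,1/2]$.
\item In the second family, whose reward laws are piecewise smooth,
$\dim\{P\in\Theta':\expo(P)\ge1/2\}\ge D-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Common structure.}
Let $\nu:=\min\{\tau,1-\tau\}/16$. Rewards are zero unless specified, and only
the state $s_d$ has more than one action. From $s_1$ the process moves to $s_c$
with probability $p$, and to $s_\circ$ otherwise. The state $s_\circ$ pays
$\Unif[0,1]$ and moves to one of $D-1$ absorbing states. This row supplies
$D-2$ coordinates. The state $s_c$ pays a random amount $\xi$ and moves to
$s_d$.

At $s_d$, the \emph{safe} action leads to $s_0$. The \emph{risky} action leads
to $s_+$ with probability $q$, and to $s_-$ otherwise. These three states pay a
final reward and move to the first absorbing state. Take $H=4$ and
$\Theta':=\{p<\nu/2\}$.

In both families the final rewards will have densities at most $1/\nu$. Every
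return density then lies in $[1-p,1+p/\nu]$, so $\Theta'$ consists of regular
kernels. Also $|\Pr(R\le b)-b|\le p$. Hence the $\tau$-quantile $b_\pi$ of each
policy satisfies
\begin{equation}
  |b_\pi-\tau|<\nu,\qquad
  \tau b-\E[(b-R)^+]\le\tau\cvar_\tau(R)-(b-b_\pi)^2/4
  \quad(b\in[0,1]).
  \label{eq:quad}
\end{equation}
Fix all coordinates except $q$. The law of $R$ under any policy is affine in
$q$, so $\Phi$ is a convex function of $q$.

\emph{A kink is costly on one side.}
Suppose that the slope of $\Phi$ jumps by at least $\omega$ at
$q_*\in[1/3,1/2]$. Let $0<\epsilon\le\min\{\omega/8,1/24\}$ and
$K:=\lfloor(12\epsilon)^{-2}\rfloor$. We claim that
\begin{equation}
  \cR_K(q)\ge\omega\sqrt K/300
  \quad\text{throughout one of the intervals }q_*\pm[\epsilon,2\epsilon].
  \label{eq:kink}
\end{equation}
For a fixed policy, replacing $q_*$ by $q_*+t$ adds $tB(b)$ to
$\tau b-\E[(b-R)^+]$, where $B$ is $1$-Lipschitz. By \eqref{eq:quad}, its value
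of $\tau\cvar_\tau$ at $q_*+t$ is at most $\Phi(q_*)+tB(b_\pi)+t^2$. Call the
policy \emph{low} if $B(b_\pi)$ is at most the average of the two one-sided
slopes of $\Phi$ at $q_*$, and \emph{high} otherwise. For
$t\in[\epsilon,2\epsilon]$, a low policy has regret at least
$\omega t/2-t^2\ge\omega\epsilon/4$ at $q_*+t$. A high policy has at least this
regret at $q_*-t$.

Under $q_*$, one of the two types is played at least $K/2$ times in
expectation. For $|q-q_*|\le2\epsilon$, the relative entropy of the whole
interaction under $q$ with respect to $q_*$ is at most $18K\epsilon^2\le1/8$.
By Pinsker's inequality, the same type is played at least $K/4$ times in
expectation under $q$. On the corresponding side, the regret is at least
$K\omega\epsilon/16\ge\omega\sqrt K/300$. This proves \eqref{eq:kink}.

If kinks are dense in $[1/3,1/2]$, then some $q$ has $\expo(q)\ge1/2$. To see
this, build nested closed intervals. At step $j$, choose a kink in the interior
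of the current interval. Take $\epsilon$ so small that the costly interval in
\eqref{eq:kink} lies inside the current one, $K\ge j$, and
$\omega/300\ge K^{-1/j}$. Any point of the intersection has exponent at least
$1/2$.

\emph{The second family.}
Let $\xi\sim\Unif[0,8\nu]$ and $J:=[\tau-5\nu,\tau-3\nu]$. Let $(q_j)_{j\ge1}$
be dense in $(1/3,1/2)$. Choose nonzero smooth functions $\chi_j\ge0$ with
disjoint supports in the interior of $J$ and $\|\chi_j\|_{C^{j+2}}\le2^{-j}$.
The rewards at $s_0$, $s_-$ and $s_+$ have the following smooth densities on
$J$, respectively:
\[
  \frac1{2\nu},\qquad\frac1{2\nu}+\sum_jq_j\chi_j'',\qquad
  \frac1{2\nu}+\sum_j(q_j-1)\chi_j''.
\]
We have $\int(y-r)^+\chi_j''(r)\,dr=\chi_j(y)$. At residual budget $y$, the
risky action therefore lowers the expected shortfall by
$\sum_j(q-q_j)\chi_j(y)$. For $|b-\tau|\le\nu$, the residual $b-\xi$ is uniform
on an interval containing $J$. Hence
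\[
  \Phi(q)=\text{constant}+\frac p{8\nu}\sum_j(q-q_j)^+\int\chi_j .
\]
Kinks are dense, so some $q$ has exponent at least $1/2$.

\emph{The first family.}
The rewards at $s_-$, $s_0$ and $s_+$ are uniform on intervals of length
$2\nu$, centered at $\tau-15\nu$, $\tau-11\nu$ and $\tau+5\nu$. To draw $\xi$,
choose $n\ge1$ with probability proportional to $n^{-2}$. Then choose a uniform
point of the level-$n$ grid $\{8\nu j2^{-n}:1\le j\le2^n\}$.

For $|b-\tau|\le\nu$, put $x_b:=b-\xi-\tau+15\nu\ge6\nu$. The safe and risky
expected shortfalls are $x_b-4\nu$ and $(1-q)x_b$. So, for a continuous
function $f$ that does not depend on $q$,
\[
  \Phi(q)=\max_{|b-\tau|\le\nu}\bigl\{f(b)+p\,\E[(qx_b-4\nu)^+]\bigr\}.
\]
The $b$-derivative of $(qx_b-4\nu)^+$ is nondecreasing in $q$. Hence the
largest maximizer $b(q)$ is nondecreasing. A subgradient of $\Phi$ at $q$ is
\[
  p\,\E\bigl[x_{b(q)}\ind\{\xi<\vartheta(q)\}\bigr],\qquad
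  \vartheta(q):=b(q)-\tau+15\nu-4\nu/q .
\]
The threshold $\vartheta$ is strictly increasing. On $[1/3,1/2]$ it takes
values in $[2\nu,8\nu]$ and increases at rate at least $16\nu$. It thus passes
a level-$n$ grid point on every closed subinterval of length $2^{-n}$. Where it
does so, the subgradient jumps by at least $6\nu p$ times the mass of that
point. Each such subinterval therefore contains a kink with
$\omega\ge c2^{-n}/n^2$. In particular, some $q$ has exponent at least $1/2$.

Now let $\alpha<1/2$, $s:=1-2\alpha$ and $\epsilon_n:=2^{-n/s}$. Apply
\eqref{eq:kink} with $\epsilon=\epsilon_n$, and call the resulting number of
episodes $K_n$. For large $n$, every subinterval of $[1/3,1/2]$ of length
$3\cdot2^{-n}$ contains a closed interval of length $\epsilon_n$ on which
$\cR_{K_n}\ge cK_n^\alpha/n^2$.

Choose $n_1<n_2<\cdots$ growing fast, with $n_j/n_{j-1}\to\infty$. Start from
one such interval at level $n_1$. Inside each interval of generation $j-1$,
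select $m_j:=\lfloor\epsilon_{n_{j-1}}2^{n_j}/4\rfloor\ge2$ such intervals at
level $n_j$, separated by gaps of at least $2^{-n_j}$. Every point of the
resulting Cantor set has exponent at least $\alpha$. By
\cite[Example~4.6]{falconer}, a Cantor set with these branching numbers and
gaps has dimension at least
\[
  \liminf_j\frac{\log m_{j-1}}{-\log(m_j2^{-n_j})}=s .
\]

\emph{From lines to $\Theta'$.}
For $E\subset\mathbb R^{D-1}\times\mathbb R$ with slices $E_y$, and for
$0\le t\le1$, Hausdorff measures satisfy
$\int^*\mathcal H^t(E_y)\,dy\le C\mathcal H^{t+D-1}(E)$
\cite[Theorem~7.7]{mattila}. Our conclusions hold for every value $y$ of the
other coordinates in an open set. Take $t=0$ for the claims about exponent
$1/2$, and let $t\uparrow1-2\alpha$ for the others.
\end{proof}

\begin{theorem}[Spectrum of Bernstein CVaR-UCBVI]
\label{thm:ucbvi}
Fix $\tau\in(0,1)$ and $D\ge2$. There is a family of dimension $D$ with
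piecewise smooth reward laws, and a nonempty open set $\Theta'$ of regular
kernels, with the following property. For every $P\in\Theta'$, Bernstein
CVaR-UCBVI with $\log(1/\delta)=O(\log K)$ satisfies
\[
  \liminf_{K\to\infty}\frac{\cR_K(P)}{\sqrt K/\log^4K}>0 .
\]
\end{theorem}

Appendix~\ref{app:ucbvi} contains the proof. In this family a single policy is
optimal for all kernels. The only alternative action adds mean-zero noise to
the return. The noise moves the residual budget to points where the Bernstein
bonus is larger, and this attracts the algorithm. Both actions reveal the same
transition, so playing the noisy one does not remove the attraction.

\section{Discussion}

The formula $D-2\alpha$ has a counting interpretation. A compact set of kernels
contains about $K^{D/2}$ cells that $K$ episodes can at best tell apart. The
proof of Theorem~\ref{thm:upper} shows that regret $K^\alpha$ occurs in only
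$\widetilde O(K^{D/2-\alpha})$ of them. With arbitrary rewards, these cells can
be scattered at every scale. With piecewise smooth rewards, they form few
clusters along each line. In the family of Theorem~\ref{thm:ucbvi}, our
algorithm has regret $K^{o(1)}$ outside a set of dimension at most $D-1$, while
CVaR-UCBVI has regret at least $K^{1/2-o(1)}$ on an open set.

The upper bounds are statistical, and we do not give an efficient way to
optimize over $\Pi_k$. The lower bounds concern the worst family in each class;
a given family may have a smaller spectrum. The exponent is an upper limit, so
Theorem~\ref{thm:lower} gives large regret along a sequence of values of $K$.
Openness in Theorems~\ref{thm:lower} and~\ref{thm:ucbvi} is relative to the
fixed supports. We have not determined the spectrum for reward densities with
only finitely many derivatives.

\appendix

\section{Proof of the auxiliary bounds}
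\label{app:aux}

Fix a plan. Let $V_h^Q\in[0,1]$ be its expected shortfall under $Q$, given the
history through $s_h$. We view $V_{h+1}^Q$ as a vector indexed by $s_{h+1}$,
with the earlier history held fixed.

\subsection{Derivatives and linearization}

For $i=(z,s')$, give each stage its own copy of the coordinate $Q_i$. The
expected shortfall is affine in each copy. Its derivative in copy $h$ is
\[
  \E_Q\bigl[\ind\{z_h=z\}\bigl(V_{h+1}^Q(s')-V_{h+1}^Q(s_z)\bigr)\bigr],
\]
which has modulus at most $w_{\pi,i}$. The same formula bounds the derivative
of $V_{h+1}^Q$ in any later copy by $1$. Each mixed derivative thus has modulus
at most $2w_{\pi,i}$. Summing over the copies gives \eqref{eq:deriv}.

For \eqref{eq:taylor}, write $u_z=Q'_z-Q_z$, $\delta_z=\hel(Q_z,Q'_z)$,
$e_h=V_h^{Q'}-V_h^Q$ and $I=I_k(\pi,Q)$. Telescoping gives
\begin{equation}
  e_h=\E_Q\Bigl[\sum_{t\ge h}u_{z_t}\cdot V_{t+1}^{Q'}\Bigm|
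  \text{history through }s_h\Bigr].
  \label{eq:sim}
\end{equation}
Each summand has modulus at most $\delta_{z_t}$, so $\E_Qe_h^2\le HI$.
Entrywise,
\[
  |u_z|\le2\sqrt{Q_z}\,\bigl|\sqrt{Q'_z}-\sqrt{Q_z}\bigr|
  +\bigl(\sqrt{Q'_z}-\sqrt{Q_z}\bigr)^2 .
\]
It follows that $|u_z\cdot e_{h+1}|\le2\delta_z^2+Q_z\cdot e_{h+1}^2$.
Replacing $V^{Q'}$ by $V^Q$ in \eqref{eq:sim} at $h=1$ therefore costs at most
$(H^2+2)I$. Next,
\[
  u_z\cdot V^Q_{h+1}
  =\sum_{s'\ne s_z}u_z(s')\bigl(V^Q_{h+1}(s')-V^Q_{h+1}(s_z)\bigr).
\]
The terms with $s'\in\cS_z$ give the linear part of \eqref{eq:taylor}. The
others contribute at most $I$, because
$\sum_{s'\notin\cS_z}Q'_z(s')\le\delta_z^2$.

\subsection{Confidence event and cumulative uncertainty}

Realize the successive transitions from each pair as an i.i.d.\ sequence. The
empirical law $\widehat p$ of $n$ draws from $p$ satisfies
$\Pr(\mathrm{KL}(\widehat p\|p)>x)\le(n+1)^Se^{-nx}$
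\cite[Theorem~11.2.1]{cover}, and $\hel^2\le\mathrm{KL}$. Take a union bound
over $z$ and $n\le HK$. This gives an event $\cG$ of probability at least
$1-1/K$ on which $\hel(\widehat P_{k,z},P_z)\le\sqrt{SL/N_k(z)}$ for all $k$
and $z$. The triangle inequality then gives $\cN_K(P)\subset\cC_k$.

Suppose that $P,Q\in\cC_k$ and that $U$ is a vector with entries in $[0,2H]$.
Then $\sqrt{Q_z\cdot U}\le\sqrt{P_z\cdot U}+\sqrt{2H\beta_k(z)}$, so
\[
  Q_z\cdot U\le(1+1/H)P_z\cdot U+2H(H+1)\beta_k(z).
\]
Apply this at each stage to the expected remaining sum of $\beta_k$ under $Q$.
The result is $I_k(\pi,Q)\le14H^2I_k(\pi,P)$. Thus
$I_k\le28H^2I_k(\pi_k,P)$ on $\cG$.

The $j$th episode that visits $z$ does so at most $H$ times, and it has
$N_k(z)\ge1\vee(j-1)$. Therefore
\[
  \E\sum_kI_k(\pi_k,P)=\E\sum_{k,h}\beta_k(z_{h,k})
  \le16SL\cdot SAH(2+\log K).
\]
This proves the first bound in \eqref{eq:decomp}.

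Couple the full algorithm with the basic rule until the switch, and put
$X=\tau^{-1}\sum_{k\le K}\Gamma_k$. The switch occurs exactly when $X>B_K$. On
$\cG$, the regret before it is at most $\min\{X,B_K\}$. The expected regret
after it is at most
\[
  \min\{B_K,K\}\Pr(X>B_K)\le B_K\Pr(\cG,\,X>B_K)+1 .
\]
Before the switch, $\cG^c$ contributes at most $1$ in expectation. The second
bound in \eqref{eq:decomp} follows. \qed

\section{Proof of the interval bound for smooth rewards}
\label{app:smooth}

We prove Lemma~\ref{lem:few}. It suffices to treat one coordinate $i=(z,s')$.
For $\mu\in[0,1]$, define the penalized value
\[
  G_\mu(Q):=\sup_\pi\{\phi_\pi(Q)-\mu w_{\pi,i}(Q)\}.
\]
In particular $G_0=\Phi$. The \emph{complexity} of a semialgebraic set or
function bounds the number and degrees of its defining polynomials. We use
quantifier elimination and smooth cell decomposition. In both, the complexity
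of the output is bounded in terms of the complexity of the input and the
required order of smoothness~\cite{dries}.

\subsection{Approximation along a segment}

\begin{lemma}
\label{lem:approx}
For every $\theta>0$ there is $C$ with the following property. Let
$\epsilon\in(0,1)$ and $\mu\in[0,1]$, and let $Q:[0,1]\to\Theta$ be affine.
Then $G_\mu(Q(\cdot))$ is uniformly within $\epsilon$ of a function that is
semialgebraic of complexity at most $C$ on each of at most
$C\epsilon^{-\theta}$ intervals partitioning $[0,1]$.
\end{lemma}

\begin{proof}
Add a flag $\iota\in\{0,1\}$ that records whether $z$ has been visited. Set
$W_{H+1}(s,\iota,b,x)=b^++\mu\iota$. For $b\in(-h,1]$, let
\[
  W_h(s,\iota,b,x)=\min_a\sum_{y}Q(x)_{s,a}(y)\,
  \E_r\bigl[W_{h+1}(y,\iota\vee\ind\{(s,a)=z\},b-r,x)\bigr],
\]
where $r$ has the reward law of $(s,a)$. Then
$G_\mu(Q(x))=\max_{b\in[0,1]}\{\tau b-W_1(s_1,0,b,x)\}$. All these functions
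are bounded and Lipschitz in $(b,x)$, uniformly in $\mu$ and in the segment.

Fix an integer $m\ge1$. Constants and degrees below may depend on $m$, but not
on $\epsilon$, $\mu$ or the segment. A \emph{spline of size $n$} is a function
$f(b,x)$ for which $[0,1]$ splits into at most $n$ intervals, points allowed,
on each of which
\[
  f(b,x)=\sum_{l\le n}p_l(b,x)\,\ind\{b>\gamma_l(x)\}.
\]
Here the $p_l$ and the \emph{knots} $\gamma_l$ are polynomials of bounded
degree. The function $W_{H+1}$ is a spline. Put
$M:=\epsilon^{-1/m}\log(2/\epsilon)$. We show that each operation in the
recursion preserves approximation by splines with error $O(\epsilon)$. It
changes the size $n$ to at most $C(nM)^{c_0}$, where $c_0$ is an absolute
constant.

This is clear for sums, for multiplication by an affine function of $x$, and
for shifts in $b$. These operations handle the transitions and the reward
atoms.

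\emph{Reward densities.} By Taylor's theorem, a piecewise smooth density is
within $C\epsilon$ in $L^1$ of a piecewise polynomial supported in $[0,1]$,
with degree less than $m$ and at most $CM$ pieces. Write this approximant as a
sum of terms $k(r)\ind\{r>r_0\}$ with $k$ polynomial. The convolution of such a
term with a spline term is
\[
  \ind\{b>\gamma(x)+r_0\}\int_{r_0}^{b-\gamma(x)}p(b-r,x)k(r)\,dr,
\]
which is again a spline term.

\emph{Minima.} Since $\min\{U_1,U_2\}=U_1-(U_1-U_2)^+$, it suffices to
approximate $U^+$, where $U$ is Lipschitz and within $C\epsilon$ of a spline
$f$. Add the endpoints of the budget range as knots, and subdivide until the
knots are ordered on each interval. Between consecutive knots, $f$ is one
polynomial $p$. By cell decomposition, the part of this strip where $p>0$
consists of boundedly many bands over intervals. Each edge of a band is either
a knot or the graph of a bounded semialgebraic function $\zeta$, of bounded
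complexity, along which $f=0$.

Split the domain of $\zeta$ at boundedly many points so that, between them,
$\zeta$ is $C^{m+1}$ and its first $m+1$ derivatives have constant signs. Let
$d(x)$ be the distance to the nearest splitting point, endpoints included. For
$1\le j\le m$, the function $|\zeta^{(j)}|$ is monotone on each piece.
Integrating it over a length $d(x)/2$, on the side where it is larger, gives
$|\zeta^{(j)}(x)|\le Cd(x)^{-j}$ by induction on $j$. On $\{d>\epsilon\}$, use
Taylor polynomials on intervals of length comparable to $\epsilon^{1/m}d(x)$.
They approximate $\zeta$ within $C\epsilon$ using at most $CM$ pieces.

Shift each such approximant by $C\epsilon$ into its band, and keep the knot
edges unchanged. Define the new function to be $p$ on the shrunken bands, taken
open below and closed above, and zero elsewhere. After subdividing where the
two edges of a band cross, it is a spline. It differs from $f^+$ only within
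$C\epsilon$ of a zero of $f$, and there $|U|\le C\epsilon$. For $x$ within
$\epsilon$ of a splitting point $x_0$, use $f^+(b,x_0)$ instead. This is a
spline with constant knots, and its error is $O(\epsilon)$ because $U$ is
Lipschitz. Each subdivision above adds boundedly many points per pair of curves
or per Taylor piece. This gives the stated size bound.

The number of operations does not depend on $m$ or $\epsilon$. So $W_1$ is
within $C\epsilon$ of a spline of size at most $CM^{c_1}$, with $c_1$
independent of $m$. After ordering its knots, the supremum over $b\in[0,1]$
within one strip is a semialgebraic function of $x$ of bounded complexity.
Subdivide where the order of two such functions changes. The overall supremum
then has bounded complexity on each of $CM^{c_2}$ intervals, with $c_2$
independent of $m$. Finally, take $m>c_2/\theta$ and rescale $\epsilon$.
\end{proof}

\subsection{Detecting curvature by second differences}

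Let $\lambda\ge2H^2$, and let $t$ range over the powers of two in
$[\frac12\sqrt{\eta/(3\lambda)},H/\lambda]$. There are $O(\log(2/\eta))$ of
them. For large $\lambda$, we have $Q\pm tv_i\in\Theta$ whenever
$Q\in\Theta_0$. Set $\mu=\lambda t^2\le1$ and
\[
  T_t(Q):=G_\mu(Q+tv_i)+G_\mu(Q-tv_i)-2G_0(Q)-\mu\eta .
\]
For a pair of plans, write, at $Q$,
\[
  g=\partial_i\phi_\pi-\partial_i\phi_\sigma,\qquad
  w=w_{\pi,i}+w_{\sigma,i}+\eta,\qquad Y=\Delta_\pi+\Delta_\sigma+\eta .
\]
The weights are constant along $v_i$. By \eqref{eq:deriv},
\[
  T_t(Q)=\sup_{\pi,\sigma}\{gt-Y+\eta-\lambda wt^2+\varepsilon_{\pi,\sigma}\},
  \qquad|\varepsilon_{\pi,\sigma}|\le H^2wt^2\le\lambda wt^2/2 .
\]
Suppose that some pair has $g>6\sqrt{\lambda wY}$. Put
$t_0=\sqrt{Y/(\lambda w)}$. Since $g\le Hw$, $w\le3$ and $Y\ge\eta$, our range
contains some $t\in(t_0/2,t_0]$. For this $t$ we have $gt>3Y$ and
$\lambda wt^2\le Y$, so $T_t(Q)>\eta$. Conversely, if $T_t(Q)>\eta/2$, then
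some pair satisfies
\[
  gt>(Y+\lambda wt^2)/2\ge t\sqrt{\lambda wY},
\]
and hence $\kappa_\eta(Q)>\lambda$.

On the segment $\Lambda\cap\Theta_0$, apply Lemma~\ref{lem:approx} to the three
values in $T_t$, with accuracy $\eta/16$ and exponent $\theta/2$. This gives a
function $\widetilde T_t$ within $\eta/4$ of $T_t$. The set
$\{\widetilde T_t>3\eta/4\}$ is a union of at most $C\eta^{-\theta/2}$
intervals. It contains $\{T_t>\eta\}$ and is contained in $\{T_t>\eta/2\}$.
Taking the union over $t$ and $i$ proves Lemma~\ref{lem:few}. \qed

\section{Proof of the lower bound for CVaR-UCBVI}
\label{app:ucbvi}

\subsection{The algorithm and the instance}

We recall the algorithm from \cite{wang23,chen}. Put $\ell=\log(HSAK/\delta)$,
so that $\ell\asymp\log K$. Start from $\Vlow_{H+1}=\Vup_{H+1}=b^+$. Let
$\widehat\E$ average over the known reward and the empirical next state, and let
it be zero at an unvisited pair. With values evaluated at $(s',b-r)$, the bonus
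is
\[
  \sqrt{\frac{2\ell\Var_{s'\sim\widehat P_k}(\E_r\Vlow_{h+1})}{N_k(z)}}
  +\sqrt{\frac{2\ell\,\widehat\E[(\Vup_{h+1}-\Vlow_{h+1})^2]}{N_k(z)}}
  +\frac\ell{N_k(z)} .
\]
The algorithm takes the available action that minimizes the index
$\widehat\E\Vlow_{h+1}-\text{bonus}$, and $\Vlow_h$ is the positive part of
this minimum. At the same action,
$\Vup_h=\min\{1,\widehat\E\Vup_{h+1}+\text{bonus}\}$. The initial budget
$\widehat b_k$ maximizes $\tau b-\Vlow_1(s_1,b)$ over $[0,1]$.

Keep $\nu$, $\Theta'$, and the transitions from $s_1$, $s_\circ$ and $s_c$ as
in the proof of Theorem~\ref{thm:lower}. The state $s_\circ$ again pays
$\Unif[0,1]$. Take $H=5$ and $\xi\sim\Unif[0,4\nu]$. At $s_d$, the \emph{plain}
action pays $\nu$, and the \emph{noisy} action pays $0$ or $2\nu$ with equal
probabilities. Both lead to a zero-reward state $s_e$. It moves to $s_+$ with
probability $q$ and to $s_-$ otherwise, and both of these lead to the first
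absorbing state.

Let $y_0=\tau-4\nu$. Let $Z\in(0,\nu]$ have distribution function
$e^{1-\nu/t}$, and put $\psi(t)=\E[(t-Z)^+]$. The state $s_-$ pays $y_0-Z$. The
state $s_+$ pays $y_0-\nu-2\E Z$ or $\tau+2\nu$, with equal probabilities. All
reward laws are piecewise smooth, and returns lie in $[0,1]$. Under any policy,
the sum of $\xi$ and the reward at $s_d$ has density at most $1/(2\nu)$. Hence
$\Theta'$ consists of regular kernels, and \eqref{eq:quad} holds.

Fix $P\in\Theta'$ and let $K$ be large. Let $V_\pm(y)$ be the expected
shortfall at $s_\pm$ with residual budget $y$. For $y\in[y_0-\nu,y_0+3\nu]$,
\begin{equation}
  V_+(y)=\frac{y-y_0+\nu}2+\E Z,\qquad
  V_-(y)-V_+(y)=\frac{y-y_0-\nu}2+\psi(y_0-y).
  \label{eq:Vpm}
\end{equation}
Since $V_\pm$ are convex, the plain action is optimal at every residual budget.
Let $V^*(b)$ be the expected shortfall of the always-plain policy, and let
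$b^*$ be its $\tau$-quantile.

Write the residual budget at $s_d$ as $y_0+2\nu-t$. For $0<t<\nu$, the noisy
action raises the expected shortfall by $(1-q)\psi(t)/2$. Set
\[
  t_K:=\nu/(1+\tfrac12\log K),\qquad\gamma:=t_K^2 .
\]
Then $\Pr(Z\le t_K)=K^{-1/2}$ and $\Pr(Z\le t_K+4\gamma)\le e^{4\nu}K^{-1/2}$.
Consequently,
\begin{equation}
  \gamma K^{-1/2}\le\psi(t)\le K^{-1/2}
  \qquad(t_K+\gamma\le t\le t_K+4\gamma).
  \label{eq:psi}
\end{equation}
Call an episode \emph{critical} if it visits $s_c$ and
$y_0+2\nu-b^*+\xi\in[t_K+2\gamma,t_K+3\gamma]$. This event is independent of
the past and has probability $p\gamma/(4\nu)$. In a critical episode, every
initial budget within $\gamma$ of $b^*$ gives a value of $t$ in the range of
\eqref{eq:psi}.

Let $\varpi_k$ be the probability, given the past, that episode $k$ is critical
and uses the noisy action. Consider the objective $\tau b-\E[(b-R)^+]$ of the
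policy played. If $|b-b^*|\le\gamma$, it is at most
$\Phi(P)-c\varpi_k\gamma K^{-1/2}$. Otherwise it is at most
$\Phi(P)-\gamma^2/4$, by \eqref{eq:quad} for the always-plain policy. Since
$K^{-1/2}=o(\gamma)$,
\begin{equation}
  \cR_K(P)\ge c\gamma K^{-1/2}\,\E\sum_k\varpi_k .
  \label{eq:cost}
\end{equation}

\subsection{The selected budget}

Let $\cG_k$ be the event that every pair outside $s_d$ has $N_k\ge cK$ and
empirical probabilities within $K^{-1/3}$ of the true ones. Visits to these
pairs do not depend on the actions. For small $c$, Hoeffding's inequality gives
$\Pr(\cG_k^c)=o(1)$ uniformly over $K/2<k\le K$.

On $\cG_k$, the bonuses outside $s_d$ are $O(\sqrt{\ell/K})$. Those at $s_d$
are at most $C\ell/\sqrt{N_k(s_d,a)}$. Let $n_k$ be the expectation, given the
past, of $\ind\{s_{3,k}=s_d\}/\sqrt{N_k(z_{3,k})}$. Counting visits gives
$\E\sum_kn_k\le C\sqrt K$. Backward induction through the five stages gives, on
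$\cG_k$,
\[
  \Vlow_1(s_1,b^*)\le V^*(b^*)+CK^{-1/3},\qquad
  \Vlow_1(s_1,\widehat b_k)\ge V^*(\widehat b_k)-CK^{-1/3}-C\ell n_k .
\]
An unvisited action at $s_d$ is covered by the last term, since it has $N_k=1$.
By the choice of $\widehat b_k$ and \eqref{eq:quad},
\[
  (\widehat b_k-b^*)^2\le C(K^{-1/3}+\ell n_k)\quad\text{on }\cG_k .
\]
Call episode $k>K/2$ \emph{accurate} if $\cG_k$ holds and
$|\widehat b_k-b^*|\le\gamma$. Accuracy is determined by the past. By Markov's
inequality, the expected number of accurate episodes is $K/2-o(K)$.

\subsection{The selected action}

Consider an accurate, critical episode. The plain action leads to the residual
budget $y_0+\nu-t$. The noisy action leads to $y_0-t$ or $y_0+2\nu-t$. By
\eqref{eq:Vpm}, $|V_+-V_-|$ is $o(1)$ at the first point and $\nu/2+o(1)$ at
the other two. At all three, $V_\pm$ are bounded away from zero, so clipping at
zero is inactive.

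At stage $5$, both estimates equal $V_\pm+O(\ell/K)$. Put
\[
  \varsigma:=\sqrt{2\ell\,\widehat q(1-\widehat q)/N_k(s_e)}
  \asymp\sqrt{\ell/K}.
\]
At the three residual budgets,
\[
  \Vlow_4(s_e,\cdot)=\widehat qV_++(1-\widehat q)V_-
  -\varsigma|V_+-V_-|+O(\ell/K),\qquad
  |\Vup_4-\Vlow_4|\le C\varsigma .
\]
Suppose that the plain action has been used at least $K^{2/3}$ times. Its next
state is deterministic, so its bonus is at most
$C\sqrt\ell K^{-1/3}\varsigma+\ell K^{-2/3}=o(\varsigma)$. The index of the
noisy action is at most the average of $\Vlow_4$ over its two outcomes. By
\eqref{eq:psi}, the noisy index minus the plain index is at most
\[
  \psi(t)/2-\varsigma\nu/2+o(\varsigma)<0 .
\]
So the noisy action is chosen.

The plain action is therefore used in at most $K^{2/3}+1$ accurate, critical
episodes. Hence
\[
  \E\sum_k\varpi_k\ge\frac{p\gamma}{4\nu}\Bigl(\frac K2-o(K)\Bigr)-K^{2/3}-1
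  \ge c\gamma K .
\]
By \eqref{eq:cost}, $\cR_K(P)\ge c\gamma^2\sqrt K\ge c\sqrt K/\log^4K$. This
proves Theorem~\ref{thm:ucbvi}. \qed

\end{document}
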